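# A short derivation of the truncated message-passing recursion for the alignment of sparse correlated random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse correlated Erdős–Rényi graphs can be aligned by comparing the tree-like neighborhoods of their vertices through a likelihood ratio, which has an expansion indexed by rooted trees. Muratori and Semerjian obtained faster algorithms by keeping only the trees with at most $m$ offsprings per vertex. Their main theorem states that this partial sum obeys the recursion of the likelihood ratio, truncated at order $m$ in the correlation parameter. We prove it with one application of the Leibniz rule, letting the generating function of the first tree act as a differential operator on that of the second. The proof starts from the definition of the terms of the expansion and uses neither their orthogonality nor a transform over the observed trees. It covers every depth and every $m$, including $m=\infty$, where it gives the expansion of the likelihood ratio itself.

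## I. Introduction

Aligning two graphs means recovering a hidden correspondence between their vertices from their edges alone. The usual benchmark is a pair of Erdős–Rényi graphs with average degree $\lambda$ and correlation $s$. For fixed $\lambda$ these graphs are locally trees. The algorithms of [1, 2] therefore score a pair of vertices by the likelihood ratio for their neighborhoods to be correlated rather than independent Galton–Watson trees. This ratio obeys a recursion on the depth, with a number of terms that grows factorially with the degrees.

Ganassali, Massoulié and Semerjian [3] diagonalized the likelihood ratio in a basis indexed by "dual" trees. They deduced that one-sided correlation detection on trees has, for large $\lambda$, the threshold $s=\sqrt\alpha$, where $\alpha$ is Otter's constant [4]. An asymmetric extension was given in [5]. Muratori and Semerjian [6] then discarded the dual trees in which some vertex has more than $m$ offsprings. They proved that the remaining sum still obeys a recursion, now of polynomial cost in the degrees. (Another way around the factorial cost, through approximate permanents, has since been developed in [7].) This recursion is the theorem on which the algorithms of [6] rest, and it is our subject. The location of their phase transition is a conjecture of [6], which we do not address.

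The only proof we know for finite $m$ is that of [6, App. A 2]. It rewrites the basis functions as coefficients in new variables, two for each possible observed subtree. It then resums the dual trees into an exponential, which is simplified with the orthogonality relations of [3]. Finally it returns to the observed trees by two rounds of differentiation. The proof for $m=\infty$ in [3] also passes through a transform and its inversion. Transforms are likewise used in [8, 9] for the bilinear sums of multivariate Charlier polynomials, which are the finite-dimensional analogs of this basis.

Our contribution is to remove this round trip. We read the sum over dual trees as one generating function differentiating another. Both are an exponential times a product of affine factors, so the derivative can be written down at once, and it is the recursion. The tools are classical. The pairing $F(\partial)G|_{0}$ is the Fischer, or Bargmann–Fock, scalar product [10, 11], and its expansion over matchings is a form of Wick's rule. Oscillator operators were applied to multivariate Charlier polynomials in [12]. At depth one the identity is the known bilinear generating function of the Charlier polynomials, proved combinatorially in [13]. From [6] we keep the device of marking the degree of the dual root by a variable $t$.

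Section II gives the definitions and the statement, Sec. III the proof, and Sec. IV some conclusions. The Appendix, on which the proof does not depend, recovers the moments, the martingale property and the evaluation cost of the scores.

## II. The likelihood ratio and its approximations

### A. Basic definitions

We fix $\lambda>0$ and $s\in[0,1]$, with the convention $0^0=1$. We write $[l]=\{1,\dots,l\}$, and $[t^p]h$ for the coefficient of $t^p$ in a power series $h$.

Let $\chi_d$ be the set of finite unlabeled rooted trees of depth at most $d$. The number of vertices of $T$ is $|T|$, and $\bullet$ is the tree with one vertex. An element of $\chi_{d+1}$ is a finite multiset of elements of $\chi_d$, namely the subtrees hanging from its root. For observed trees $N,N'\in\chi_{d+1}$ we list these subtrees as $T_1,\dots,T_l$ and $T'_1,\dots,T'_{l'}$. For a dual tree $\gamma\in\chi_{d+1}$ we record their multiplicities $\{\gamma_\beta\}_{\beta\in\chi_d}$ and use them as a multi-index:

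$$
\gamma!=\prod_\beta\gamma_\beta!\ ,\qquad u^\gamma=\prod_\beta u_\beta^{\gamma_\beta}\ ,\qquad |\gamma|-1=\sum_\beta\gamma_\beta|\beta|\ . \tag{1}
$$

Under the Galton–Watson law $\mathbb P_0^{(d+1)}$, the degree $l$ is Poisson of mean $\lambda$ and the $T_i$ are independent with law $\mathbb P_0^{(d)}$. Averages over these laws are denoted $\mathbb E$.

### B. The original recursion

Under the correlated law $\mathbb P_1^{(d+1)}$, the two roots receive a Poisson number, of mean $\lambda s$, of pairs of subtrees drawn from $\mathbb P_1^{(d)}$. Each root also receives a Poisson number, of mean $\lambda(1-s)$, of subtrees of its own drawn from $\mathbb P_0^{(d)}$. All these choices are independent, and both marginals are $\mathbb P_0^{(d+1)}$.

For an $l\times l'$ matrix $\{L_{i,i'}\}$ define

$$
f_t(l,l';\{L_{i,i'}\})=e^{\lambda t}\sum_{k=0}^{\min(l,l')}(1-t)^{l+l'-2k}\Big(\frac t\lambda\Big)^kS_k\ ,\qquad S_k=\sum_{I,I',\sigma}\ \prod_{i\in I}L_{i,\sigma(i)}\ . \tag{2}
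$$

Here $I\subset[l]$ and $I'\subset[l']$ have $k$ elements, $\sigma:I\to I'$ is a bijection, and $S_0=1$. It is shown in [1, 2] that the likelihood ratio $L^{(d)}=\mathbb P_1^{(d)}/(\mathbb P_0^{(d)}\otimes\mathbb P_0^{(d)})$ satisfies

$$
L^{(0)}=1\ ,\qquad L^{(d+1)}(N,N')=f_s\big(l,l';\{L^{(d)}(T_i,T'_{i'})\}\big)\ . \tag{3}
$$

We use (3) only to recognize the $m=\infty$ score as the likelihood ratio.

### C. The eigenvectors

The functions $g^{(d)}_\beta:\chi_d\to\mathbb R$ of [3], indexed by $\beta\in\chi_d$, are defined by induction from $g^{(0)}_\bullet=1$. Given those of depth $d$, take formal variables $u=\{u_\beta\}_{\beta\in\chi_d}$ and attach to each $T\in\chi_d$ the linear form

$$
a_T(u)=\frac1{\sqrt\lambda}\sum_{\beta\in\chi_d}g^{(d)}_\beta(T)\,u_\beta\ .
$$

Those of depth $d+1$ are then

$$
g^{(d+1)}_\gamma(N)=\sqrt{\gamma!}\,[u^\gamma]F_N(u)\ ,\qquad F_N(u)=e^{-\lambda\,\mathbb E[a_T(u)]}\prod_{i=1}^l\big(1+a_{T_i}(u)\big)\ . \tag{4}
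$$

This is the first form of the definition in [6, App. A 1]. Series are averaged coefficient by coefficient, and all the averages exist. Indeed each coefficient in (4) involves finitely many $\beta$, so by induction each eigenvector is bounded by a polynomial in the size of its argument. That size has finite moments of all orders at fixed depth.

### D. The recursive formula for the approximate scores

For a family $B\subset\chi_d$ of dual trees we set

$$
L_B^{(d)}(T,T')=\sum_{\beta\in B}s^{|\beta|-1}g^{(d)}_\beta(T)\,g^{(d)}_\beta(T')\ . \tag{5}
$$

Let $\widehat\chi_d$ consist of the trees of $\chi_d$ with at most $m$ offsprings per vertex. The score $\widehat L^{(d)}$ of [6] is the sum (5) with $B=\widehat\chi_d$. In particular $\widehat L^{(0)}=1$.

**Theorem** ([6], Eqs. (12)–(14) and App. A 2). *The sums (5) converge absolutely. For all $d\ge0$, $m\in\{0,1,2,\dots\}\cup\{\infty\}$ and $N,N'\in\chi_{d+1}$,*

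$$
\widehat L^{(d+1)}(N,N')=\sum_{p=0}^m s^p\,[t^p]\,f_t\big(l,l';\{\widehat L^{(d)}(T_i,T'_{i'})\}\big)\ . \tag{6}
$$

*More generally, let $B\subset\chi_d$ contain $\bullet$. Let $B_p\subset\chi_{d+1}$ be the set of trees whose root carries exactly $p$ subtrees, all of them in $B$. Then*

$$
L^{(d+1)}_{B_p}(N,N')=s^p\,[t^p]\,f_t\big(l,l';\{L_B^{(d)}(T_i,T'_{i'})\}\big)\ . \tag{7}
$$

Equation (6) follows from (7), since for $B=\widehat\chi_d$ the sets $B_p$ with $p\le m$ partition $\widehat\chi_{d+1}$. As $f_t$ is entire in $t$, the case $m=\infty$ of (6) is the recursion (3). Hence $L^{(d)}=L^{(d)}_{\chi_d}$, which is the diagonalization formula of [3].

## III. The proof of the recursive formula

### A. The exponential prefactor

Averaging over the subtrees and then over their Poisson number gives

$$
\mathbb E\prod_{i=1}^l\big(1+h(T_i)\big)=\sum_{l\ge0}e^{-\lambda}\frac{\lambda^l}{l!}\big(1+\mathbb E[h]\big)^l=e^{\lambda\mathbb E[h]}\ . \tag{8}
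$$

With $h(T)=a_T(u)$ this says $\mathbb E[F_N(u)]=1$. Also $F_N(0)=1$. Therefore $g^{(d)}_\bullet=1$ and $\mathbb E[g^{(d)}_\beta]=\delta_{\beta,\bullet}$ at every depth, the case $d=0$ being trivial. Thus (4) becomes

$$
F_N(u)=e^{-\sqrt\lambda\,u_\bullet}\prod_{i=1}^l\big(1+a_{T_i}(u)\big)\ . \tag{9}
$$

### B. Finite families of dual trees

Suppose that $B$ is finite. Set $u_\beta=0$ for $\beta\notin B$, which does not change the coefficients of index $\gamma\in B_p$. Put $\nabla_\beta=s^{|\beta|-1}\,\partial/\partial u_\beta$. These operators commute, so we can substitute them in $F_N$. The result $F_N(t\nabla)$ is a formal series in $t$ whose coefficients are differential operators of finite order.

By (1), any series $G$ satisfies $\nabla^\gamma G|_{u=0}=s^{|\gamma|-1-p}\,\gamma!\,[u^\gamma]G$ for $\gamma\in B_p$. The definition (4) then gives

$$
F_N(t\nabla)\,F_{N'}(u)\Big|_{u=0}=\sum_{p\ge0}t^p\sum_{\gamma\in B_p}s^{|\gamma|-1-p}\,g^{(d+1)}_\gamma(N)\,g^{(d+1)}_\gamma(N')\ . \tag{10}
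$$

Applying $s^p[t^p]$ to the right-hand side yields $L^{(d+1)}_{B_p}(N,N')$. It remains to see that the left-hand side is $f_t$.

By (9),

$$
F_N(t\nabla)=e^{-t\sqrt\lambda\,\partial/\partial u_\bullet}\prod_{i=1}^l(1+D_i)\ ,\qquad D_i=t\,a_{T_i}(\nabla)\ .
$$

Each $D_i$ is a directional derivative, and it acts on the factors of $F_{N'}$ by

$$
D_i\,e^{-\sqrt\lambda\,u_\bullet}=-t\,e^{-\sqrt\lambda\,u_\bullet}\ ,\qquad D_i\big(1+a_{T'_{i'}}(u)\big)=\frac t\lambda\,L_B^{(d)}(T_i,T'_{i'})\ . \tag{11}
$$

We expand $\prod_i(1+D_i)F_{N'}$ by the Leibniz rule. Each operator $1+D_i$ either leaves the affine factors alone, contributing $1-t$, or turns one of them into the constant in (11). An affine factor differentiated twice vanishes. The operators that make the second choice therefore form a set $I$, in bijection with the set $I'$ of the factors they hit:

$$
\prod_{i=1}^l(1+D_i)\,F_{N'}=e^{-\sqrt\lambda\,u_\bullet}\sum_k(1-t)^{l-k}\Big(\frac t\lambda\Big)^k\sum_{I,I',\sigma}\ \prod_{i\in I}L_B^{(d)}(T_i,T'_{\sigma(i)})\prod_{i'\notin I'}\big(1+a_{T'_{i'}}(u)\big)\ . \tag{12}
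$$

By Taylor's formula, applying $e^{-t\sqrt\lambda\,\partial/\partial u_\bullet}$ and setting $u=0$ evaluates (12) at $u_\bullet=-t\sqrt\lambda$, with all other variables zero. There the exponential equals $e^{\lambda t}$, and each of the $l'-k$ remaining affine factors equals $1-t$. The result is (2).

This proves (7) for finite $B$. It also proves (6) for every finite $m$, because $\widehat\chi_d$ is then finite.

### C. Infinite families of dual trees

Only convergence is left. We show by induction on $d$ that $L^{(d)}_{\chi_d}(T,T)<\infty$ for all $T$, which is clear for $d=0$. Assume it at depth $d$. By the Cauchy–Schwarz inequality, the sums $L_B^{(d)}(T,T')$ then converge absolutely and are bounded uniformly in $B$. For finite $B\ni\bullet$, summing (7) over $p$ gives

$$
\sum_{p\ge0}L^{(d+1)}_{B_p}(N,N)=f_s\big(l,l;\{L^{(d)}_B(T_i,T_{i'})\}\big)\ .
$$

The right-hand side is a polynomial in the matrix entries, so it stays bounded as $B$ increases to $\chi_d$. The left-hand side has non-negative terms and increases to $L^{(d+1)}_{\chi_{d+1}}(N,N)$, which is thus finite. This completes the induction.

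All the sums (5) being absolutely convergent, (7) passes to the limit along finite families increasing to any $B\ni\bullet$. The theorem is proved. ∎

The hypothesis $\bullet\in B$ is implicit in [6] and cannot be dropped: for $B=\emptyset$, $p=1$ and $N=N'=\bullet$, the two sides of (7) are $0$ and $\lambda s$. The same computation nevertheless handles $\bullet\notin B$. The exponentials are then absent and each factor $1-t$ becomes $1$, so the right-hand side of (7) is replaced by $(s/\lambda)^pS_p$.

## IV. Conclusions

The recursion function of the alignment algorithm is the derivative $F_N(t\nabla)F_{N'}|_{u=0}$. In this form each of its ingredients has a visible origin. The partial matchings come from pairing the affine factors of the two trees. Each unmatched offspring contributes $1-t$ because it is either left alone or paired with the opposite exponential. The two exponentials together give $e^{\lambda t}$. Finally, the power of $t$ counts derivatives, that is, offsprings of the dual root. This is why a bound on the dual degrees is a Taylor truncation of the recursion.

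The identity is algebraic, and does not describe the typical values of $\widehat L^{(d)}$ on correlated trees. Such information would be needed to settle the threshold conjecture of [6].

## Appendix A: Additional properties of the approximate scores

For completeness we derive three further facts from [6], with $m$ finite. They are not used above, and the arguments are condensed versions of known ones.

### 1. Orthogonality and moments

Write $\mathbb E_1$ and $\mathbb E_0$ for averages over correlated and independent pairs of trees. We follow the standard generating function computation, as in [8, Theorem 1]. Apply (8), with the appropriate means, to the three Poisson families that make up a correlated pair. The terms linear in $a$ cancel the prefactors in (4), leaving

$$
\mathbb E_1[F_N(u)F_{N'}(v)]=\exp\big(\lambda s\,\mathbb E_1[a_T(u)\,a_{T'}(v)]\big)\ .
$$

It follows by induction on $d$ that

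$$
\mathbb E_1\big[g^{(d)}_\beta(T)\,g^{(d)}_{\beta'}(T')\big]=s^{|\beta|-1}\delta_{\beta,\beta'}\ . \tag{A1}
$$

Indeed, (A1) is trivial for $d=0$. If it holds at depth $d$, the exponential above equals $\exp(\sum_\beta s^{|\beta|}u_\beta v_\beta)$, in which $u^\gamma v^{\gamma'}$ has coefficient $s^{|\gamma|-1}\delta_{\gamma,\gamma'}/\gamma!$.

For $s=1$ the two trees coincide, and (A1) is the orthonormality of the eigenvectors, which do not depend on $s$. Inserting these relations in the finite sum (5) gives

$$
\mathbb E_0[\widehat L^{(d)}]=1\ ,\qquad \mathbb E_1[\widehat L^{(d)}]=\mathbb E_0[(\widehat L^{(d)})^2]=\sum_{\beta\in\widehat\chi_d}(s^2)^{|\beta|-1}\ .
$$

As $d\to\infty$ the last sum increases to the generating function, at $s^2$, of the trees with at most $m$ offsprings per vertex. The modified Otter's constant $\widehat\alpha$ is by definition its radius of convergence. The sum therefore stays bounded for $s<\sqrt{\widehat\alpha}$ and diverges for $s>\sqrt{\widehat\alpha}$.

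### 2. The martingale property

Let $N|_d$ denote the first $d$ generations of $N$. We claim that

$$
\mathbb E\big[g^{(d+1)}_\gamma(N)\ \big|\ N|_d\big]=\begin{cases}g^{(d)}_\gamma(N|_d)&\text{if }\gamma\in\chi_d\ ,\\ 0&\text{otherwise}\ .\end{cases} \tag{A2}
$$

For $d=0$ this was shown in Sec. III A. For $d\ge1$, condition on $l$ and on the $T_i|_{d-1}$. The affine factors in (9) remain independent, and by induction their conditional means are

$$
1+\frac1{\sqrt\lambda}\sum_{\beta\in\chi_{d-1}}g_\beta^{(d-1)}(T_i|_{d-1})\,u_\beta\ .
$$

The conditional mean of $F_N$ is thus the series (9) of $N|_d$, one level lower, which proves (A2). For two independent trees, (5) then gives $\mathbb E_0[\widehat L^{(d+1)}\mid N|_d,N'|_d]=\widehat L^{(d)}(N|_d,N'|_d)$.

### 3. The cost of one evaluation

Only the sums $S_k$ with $k\le m$ enter (6), so for fixed $m$ one evaluation takes $O((ll')^m)$ operations, for $l,l'\ge1$. For $m\le3$, inclusion–exclusion lowers this to $O(ll')$, as observed in [6]. To see it, write

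$$
k!\,S_k=\sum_{i_1,\dots,i_k}\ \sum_{i'_1,\dots,i'_k}\ \prod_{q<r}(1-\delta_{i_q,i_r})(1-\delta_{i'_q,i'_r})\prod_{r=1}^kL_{i_r,i'_r}
$$

and expand the first product. Each term is an unconstrained sum described by a bipartite multigraph, with one vertex per free index and $k$ edges. Parallel edges merge into entrywise powers of the matrix. For $k\le3$ the resulting graph is a forest, since a bipartite cycle needs four edges. Its indices can then be summed out one leaf at a time, each in $O(ll')$ operations.
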